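# Sharp parameter bounds for an interior proximal cutting hyperplane method

Claude

*Autonomous unpublished manuscript*

## Abstract

The cutting hyperplane method of Anh and Kim for equilibrium problems on a polyhedron $\{x\in\mathbb R^n\mid Ax\le b\}$ ends each iteration with a Euclidean projection, which may leave the interior. We ask when their entropy-quadratic function, with entropy weight $\mu$, can be used in this step too. The polyhedra considered have nonempty interior and boundary. The problems are solvable, continuous, pseudomonotone and convex in the second variable, with subgradients bounded on bounded sets. We identify a constant $\kappa$ such that the resulting interior method converges for relaxation factors $\rho<1/\kappa$. For $\rho>1/\kappa$ it cycles on a smooth variational inequality with five additional unconstrained variables. If $A$ has $p$ independent rows and $n\ge p+5$, the unrelaxed projection method converges on all such problems if and only if $I-\mu AA^T$ is copositive. Deciding convergence is therefore co-NP-hard. For $n\ge5$, over-relaxed projections can cycle on each of these polyhedra, and on the orthant the exact range is $\rho\le\min\{1,2/(1+\mu)\}$.

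## 1 Introduction

Convex programs, variational inequalities and Nash games can all be written as equilibrium problems (see [1]). We study the problem EP$(f,C)$:

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0 \text{ for all } y\in C.$$

Here $C=\{x\in\mathbb R^n\mid Ax\le b\}$, the matrix $A$ has $p\ge1$ nonzero rows $a_1,\dots,a_p$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. We write $\partial_2f(x,x)$ for the subdifferential of $f(x,\cdot)$ at $x$. Our standing assumptions are:

(A.1) $\operatorname{int}C=\{x\mid Ax<b\}\ne\emptyset$.

(A.2) Each function $f(x,\cdot)$ is convex.

(A.3) $f$ is continuous and pseudomonotone.

(A.4) The set $S$ of solutions is not empty.

(A.5) The map $x\mapsto\partial_2f(x,x)$ is bounded on bounded subsets of $\operatorname{int}C$.

Auslender, Teboulle and Ben-Tiba [2,3] introduced proximal functions that add a quadratic term to a barrier which is homogeneous of order two. Their analysis rests on a three-point inequality, valid when the quadratic term dominates the barrier. This approach was extended to wider classes of regularizations in [4,5], to extragradient and hyperplane projection methods in [6], and to equilibrium problems in [7]. These works give sufficient conditions for convergence.

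Anh and Kim [8] combined a function of this type with the cutting hyperplane technique of Solodov and Svaiter [9]. Their function $D$ has two particular features. Its barrier is an entropy, with weight $\mu\in(0,1)$, and its quadratic term is Euclidean and unrelated to $A$. They use $D$ only to find the hyperplane. The next iterate is a Euclidean projection, and it can be a boundary point, at which the formula for $D$ is undefined (Example 2.2).

In this article we determine how far their convergence theorem extends when $D$ is used in both steps, so that all iterates are interior. The second step has a relaxation factor $\rho>0$. It follows either a projection rule (P) or an explicit rule (E) in the spirit of [6]. Our results concern this interior version.

- For either rule, a constant $\kappa=\kappa(A,b,\mu)$ separates convergence ($\rho\kappa<1$) from cycling on $C\times\mathbb R^5$ ($\rho\kappa>1$).
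- For rule (P) with $\rho=1$, the argument of [3] leads to the sufficient condition $\mu\|A\|^2<1$. We show that copositivity of $I-\mu AA^T$ suffices, and that it is necessary when the rows are independent and $n\ge p+5$.
- For $n\ge5$ we find the exact parameter ranges on the orthant. We also show that the range $\mu\in(0,1)$ of [8] does not carry over: on the standard simplex, rule (P) with $\rho=1$ converges for $\mu\le1/n$ and can cycle for $\mu>1/(n-1)$.

All the counterexamples are smooth pseudomonotone variational inequalities with a unique solution. They are strongly monotone if the line search constant is small enough. We know of no earlier necessary conditions for these methods. The equality case $\rho\kappa=1$ is left open for general polyhedra.

Section 2 states the algorithm and Section 3 proves convergence. Section 4 constructs the cycles. Section 5 applies both results to particular polyhedra.

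## 2 The interior cutting hyperplane algorithm

We first fix the terminology.

**Definition 2.1** (i) The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

(ii) A map $T$ is *strongly monotone* if $\langle T(x)-T(y),x-y\rangle\ge c\|x-y\|^2$ for some $c>0$ and all $x,y$.

(iii) A symmetric matrix $M$ is *copositive* if $\langle Mv,v\rangle\ge0$ for all $v\ge0$.

Let $l_i(x)=b_i-\langle a_i,x\rangle$ and $\varphi(t)=t\log t-t+1$, with $\varphi(0)=1$. For $x\in\operatorname{int}C$ and $y\in C$, the function of [8] is

$$D(y,x)=\tfrac12\|y-x\|^2+\mu\sum_{i=1}^p l_i(x)^2\,\varphi\Big(\frac{l_i(y)}{l_i(x)}\Big).$$

We allow any $\mu>0$. We have extended $D(\cdot,x)$ continuously to the boundary, which changes none of the minimizers below. Since $0\le\varphi(t)\le(t-1)^2$,

$$\tfrac12\|y-x\|^2\le D(y,x)\le\big(\tfrac12+\mu\|A\|^2\big)\|y-x\|^2. \tag{2.1}$$

For interior $y$ we have

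$$\nabla_1D(y,x)=y-x-\mu\sum_i l_i(x)\log\frac{l_i(y)}{l_i(x)}\;a_i. \tag{2.2}$$

The method of [8] performs Step 1 of Algorithm 2.3 below. It then projects $x^k$ onto $C\cap H_k$ in the Euclidean norm, where $H_k=\{x\mid\langle w^k,x-z^k\rangle\le0\}$.

**Example 2.2** Apply that method with $A=-I$, $b=0$, $f(x,y)=\langle(1,1),y-x\rangle$ and $x^0=(\varepsilon,1)$. Then $y^0_1<\varepsilon$, and $y_2^0<1$ does not depend on $\varepsilon$. The line search gives $t_0\ge\gamma(1-2\sigma/\beta)$. Hence $\langle w^0,x^0-z^0\rangle>2\varepsilon$ for small $\varepsilon$, and the projection of $x^0$ onto $H_0$ lies outside $C$. The projection $x^1$ onto $C\cap H_0$ is therefore a boundary point of $C$. It is not the solution $0$, and $D(\cdot,x^1)$ is undefined.

The following version keeps all iterates in the interior.

**Algorithm 2.3**

**Step 0.** Take $x^0\in\operatorname{int}C$, $\rho>0$, $\gamma\in(0,1)$ and $0<\sigma<\beta/2$. Put $k=0$.

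**Step 1.** Compute

$$y^k=\arg\min_{y\in C}\{f(x^k,y)+\beta D(y,x^k)\},\qquad r^k=x^k-y^k.$$

Stop if $r^k=0$. Otherwise let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with

$$f(x^k-tr^k,y^k)\le-\sigma\|r^k\|^2. \tag{2.3}$$

Put $z^k=x^k-t_kr^k$ and take $w^k\in\partial_2f(z^k,z^k)$.

**Step 2.** Apply one of the following rules, the same for all $k$:

$$x^{k+1}=\arg\min_{x\in C}\big\{D(x,x^k)\;\big|\;\langle w^k,x-x^k\rangle\le\rho\langle w^k,z^k-x^k\rangle\big\}, \tag{P}$$

$$x^{k+1}=\arg\min_{x\in C}\Big\{\rho\,\frac{\langle w^k,x^k-z^k\rangle}{\|w^k\|^2}\langle w^k,x\rangle+D(x,x^k)\Big\}. \tag{E}$$

**Step 3.** Increase $k$ by one and return to Step 1.

Rule (P) with $\rho=1$ is the projection onto $C\cap H_k$ with respect to $D$. Without constraints, both rules reduce to the usual relaxed projection onto a halfspace.

**Definition 2.4** Fix $A$, $b$, the rule and all the parameters.

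(i) The algorithm is *convergent on $C$* if, for every $f$ satisfying (A.2)–(A.5), every run stops at a solution or converges to one.

(ii) The algorithm *cycles on $C$* if some run is periodic and contains no solution, for a bifunction $f(x,y)=\langle F(x),y-x\rangle$ of the following kind. The map $F:\mathbb R^n\to\mathbb R^n$ is $C^\infty$ and Lipschitz, and it is the product of a positive function and a continuous strongly monotone map.

A bifunction as in (ii) satisfies (A.2)–(A.5) and has exactly one solution. Thus (i) and (ii) exclude each other.

## 3 Convergence of the algorithm

For $x,x'\in\operatorname{int}C$ we write

$$d=x'-x,\quad g=\nabla_1D(x',x),\quad l_i=l_i(x),\quad l_i'=l_i(x'),\quad \delta=l'-l=-Ad.$$

Define $R(x',x)=\langle g,d\rangle$ under rule (P), and $R(x',x)=\|g\|^2$ under rule (E). By (2.2),

$$\langle g,d\rangle=\|d\|^2+\mu\sum_i l_i\delta_i\log(l_i'/l_i).$$

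Each summand is nonnegative, so

$$\|d\|^2\le\langle g,d\rangle\le R\le\|g\|^2. \tag{3.1}$$

An index $k$ on these quantities refers to the pair $(x',x)=(x^{k+1},x^k)$.

**Lemma 3.1** *Assume $\rho\le1$ if rule (P) is used. Then the algorithm is well defined, all its points are interior, and it stops only at a solution. If $r^k\ne0$, then*

$$f(x^k,y^k)\le-\tfrac\beta2\|r^k\|^2,\qquad \langle w^k,x^k-z^k\rangle\ge\sigma t_k\|r^k\|^2, \tag{3.2}$$

$$g^k=-\alpha_kw^k\ \text{ for some }\alpha_k>0,\qquad \rho\langle g^k,z^k-x^k\rangle=R_k. \tag{3.3}$$

*Conversely, for any $\rho>0$, an interior point $x^{k+1}$ satisfying (3.3) is the output of Step 2.*

*Proof.* Let $x^k$ be interior. All the subproblems have continuous, strongly convex objectives. At a boundary point, $D(\cdot,x^k)$ has slope $-\infty$ towards every interior point. So a subproblem with an interior feasible point has an interior minimizer.

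If $r^k=0$, then $0\in\partial_2f(x^k,x^k)$, and hence $x^k\in S$. Suppose $r^k\neq0$. Comparing $y^k$ with $x^k$ and using (2.1) gives the first inequality of (3.2). By continuity, (2.3) holds for small $t$. It fails for $t=1$. Moreover,

$$-(1-t_k)\langle w^k,r^k\rangle=\langle w^k,y^k-z^k\rangle\le f(z^k,y^k)\le-\sigma\|r^k\|^2,$$

which gives the second inequality.

In (P), the interior point $x^k+\rho(z^k-x^k)$ is feasible and $x^k$ is not. The constraint is therefore active, with a positive multiplier. For both rules, (3.3) restates the optimality conditions, and these are sufficient by convexity. ∎

Let $G=I+\mu A^TA$ and $\|v\|_G^2=\langle Gv,v\rangle$. For $u\in C$ put

$$\Phi(x',x,u)=\tfrac12\|x'-u\|_G^2-\tfrac12\|x-u\|_G^2-\langle g,x-u\rangle .$$

The constant that governs the algorithm is

$$\kappa=\max\Big\{\frac12,\ \sup\frac{\Phi(x',x,u)}{R(x',x)}\Big\}, \tag{3.4}$$

where the supremum is over distinct $x,x'\in\operatorname{int}C$ and $u\in C$. Adding unconstrained variables does not change $\kappa$. Indeed, a displacement $\xi$ of these variables adds $\frac12\|\xi\|^2$ to $\Phi$ and $\|\xi\|^2$ to $R$.

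**Lemma 3.2** *For every $u\in S$,*

$$\tfrac12\|x^{k+1}-u\|_G^2-\tfrac12\|x^k-u\|_G^2\le\Phi(x^{k+1},x^k,u)-R_k/\rho .$$

*Proof.* Pseudomonotonicity gives $\langle w^k,u-z^k\rangle\le f(z^k,u)\le0$. By (3.3), we get $\langle g^k,x^k-u\rangle\le\langle g^k,x^k-z^k\rangle=-R_k/\rho$. ∎

The next lemma refines the three-point inequality of [3]. We write $\delta_+$ and $\delta_-$ for the positive and negative parts of $\delta$.

**Lemma 3.3** *Put $e_i=\delta_i-l_i\log(l_i'/l_i)\ge0$. Then*

$$\Phi=\langle g,d\rangle-\tfrac12\|d\|^2+\mu\sum_i\Big[e_i\big(l_i'-l_i(u)\big)-\tfrac12\delta_i^2\Big], \tag{3.5}$$

$$e_il_i'-\tfrac12\delta_i^2\le\tfrac12(\delta_i)_+^2-\frac{(\delta_i)_-^3}{6l_i}. \tag{3.6}$$

*The constant $\kappa$ is finite, and $\kappa\ge1$ under rule (P).*

*Proof.* We have $Gd-g=-\mu\sum_ie_ia_i$ and

$$\Phi-\langle g,d\rangle=\langle Gd-g,x'-u\rangle-\tfrac12\|d\|_G^2 .$$

Together these give (3.5). With $h(t)=t\log t+\frac12(1-t^2)$,

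$$e_il_i'-\tfrac12\delta_i^2=-l_i^2\,h(l_i'/l_i). \tag{3.7}$$

Since $t\log t\ge t-1$, we have $h(t)\ge-\frac12(t-1)^2$. Also $h(1)=h'(1)=0$, and $h''(t)=1/t-1\ge1-t$ on $(0,1]$. Hence $h(t)\ge(1-t)^3/6$ there. This proves (3.6), and in particular $0\le e_il_i'\le\delta_i^2$.

Finiteness of $\kappa$ follows from (3.1), (3.5) and (3.6). Finally, fix $x$ and let $x'$ tend to a boundary point $u$. The sum in (3.5) stays bounded, while $\langle g,d\rangle\to\infty$. Thus $\kappa\ge1$ under rule (P). ∎

In (3.6), only increasing slacks can contribute a positive amount. This depends on the choice of the entropy kernel. For the logarithmic kernel of [2], the corresponding expression equals $\frac12\delta_i^2$ for both signs of $\delta_i$.

The following limiting argument is the usual one for cutting hyperplane methods (compare [8,9]).

**Lemma 3.4** *Suppose that $\Phi\le R/\rho$ for all arguments. If an infinite run satisfies $\liminf R_k/\|g^k\|=0$, then it converges to a solution.*

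*Proof.* By Lemma 3.2, $\|x^k-u\|_G$ is nonincreasing for each $u\in S$. So $\{x^k\}$ is bounded. By (3.2) and (A.5), there is an $M$ with

$$\tfrac\beta2\|r^k\|^2\le-f(x^k,y^k)\le M\|r^k\|.$$

Hence $y^k$, $z^k$ and $w^k$ are bounded. By (3.2) and (3.3),

$$\rho\sigma t_k\|r^k\|^2\le\|w^k\|\,R_k/\|g^k\|.$$

Choose a subsequence along which $t_k\|r^k\|^2\to0$, $x^k\to\bar x$ and $y^k\to\bar y$.

If $\bar y\ne\bar x$, then $t_k\to0$. Since $t_k/\gamma$ violates (2.3), we get $f(\bar x,\bar y)\ge-\sigma\|\bar x-\bar y\|^2$. This contradicts (3.2), because $\sigma<\beta/2$. Thus $\bar y=\bar x$.

Put $c=\beta(\frac12+\mu\|A\|^2)$. The definition of $y^k$ and (2.1) give

$$f(x^k,y^k)\le f(x^k,y)+c\|y-x^k\|^2\qquad(y\in C).$$

In the limit, $0\le f(\bar x,y)+c\|y-\bar x\|^2$. Replace $y$ by $\bar x+s(y-\bar x)$, use convexity, divide by $s$ and let $s\downarrow0$. This shows that $\bar x\in S$. The nonincreasing sequence $\|x^k-\bar x\|_G$ then tends to zero. ∎

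**Theorem 3.5** *Algorithm 2.3 is convergent on $C$ in each of the following cases.*

*(a) $\rho\kappa<1$.*

*(b) The matrix $(2/\rho-1)I-\mu AA^T$ is copositive, and $\rho\le1$ if rule (P) is used.*

*(c) The rows of $A$ can be partitioned into pairs $a,-a$, and $\rho\le1$ under rule (P) or $\rho<2$ under rule (E).*

*Proof.* We check the hypotheses of Lemma 3.4.

(a) Under rule (P) we have $\rho<1$, by Lemma 3.3. Summing the inequality of Lemma 3.2 gives $R_k\to0$. By (3.1), $R_k/\|g^k\|\le\sqrt{R_k}$.

(b) Put $\lambda=2/\rho-1$. Copositivity gives $\lambda\ge\mu\|a_1\|^2>0$, and also

$$\|\delta_+\|^2=-\langle A^T\delta_+,d\rangle\le\sqrt{\lambda/\mu}\,\|\delta_+\|\,\|d\|.$$

Thus $\mu\|\delta_+\|^2\le\lambda\|d\|^2$. By Lemma 3.3,

$$\frac R\rho-\Phi\ \ge\ B+\frac12\big(\lambda\|d\|^2-\mu\|\delta_+\|^2\big)+\mu\sum_i\frac{(\delta_i)_-^3}{6l_i}, \tag{3.8}$$

where

$$B=\begin{cases}(1/\rho-1)\big(\langle g,d\rangle-\|d\|^2\big)&\text{under (P)},\\[2pt] \frac12\|g-d\|^2+\frac\lambda2\big(\|g\|^2-\|d\|^2\big)&\text{under (E)}.\end{cases}$$

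All three terms on the right of (3.8) are nonnegative. By Lemma 3.2, the iterates are bounded and all three terms tend to zero. In particular $\delta^k_-\to0$, and so

$$\sum_{k<K}|\delta_i^k|=l_i(x^K)-l_i(x^0)+2\sum_{k<K}(\delta_i^k)_-=o(K).$$

Summing over $i$ shows that $\delta^k\to0$ along a subsequence. The second term of (3.8) forces $d^k\to0$ along it. Under (P), $R_k/\|g^k\|\le\|d^k\|$. Under (E), $R_k/\|g^k\|=\|g^k\|$ and $g^k-d^k\to0$.

(c) Let $a_j=-a_i$, so that $l_i+l_j$ is a constant $c$. The sum of the $i$th and $j$th brackets in (3.5) is an affine function of $l_i(u)\in[0,c]$. At $l_i(u)=0$ it equals $e_il_i'-e_jl_i'-\delta_i^2\le0$. The other endpoint is symmetric. Hence $\Phi\le\langle g,d\rangle-\frac12\|d\|^2$.

Under (P), this gives $R/\rho-\Phi\ge\frac12\|d\|^2$, so $d^k\to0$. Under (E), it gives $\kappa=\frac12$, and (a) applies. ∎

## 4 Divergence of the algorithm

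We now show that, given a few unconstrained directions, a single violation of $\Phi\le R/\rho$ produces a cycle. We prescribe a finite orbit and then interpolate an operator, a strategy used for other first-order methods in [10].

**Definition 4.1** A *cycle scheme* consists of points $x^k,y^k\in\operatorname{int}C$ and numbers $c_k>0$, indexed by $k\in\mathbb Z/N\mathbb Z$. With

$$z^k=x^k+\gamma(y^k-x^k),\qquad g^k=\nabla_1D(x^{k+1},x^k),\qquad q^k=\nabla_1D(y^k,x^k),$$

they must satisfy:

(C.1) $\rho\langle g^k,z^k-x^k\rangle=R(x^{k+1},x^k)>0$ for all $k$.

(C.2) $\langle q^k,x^j-x^k\rangle>0$ for $j\ne k$.

(C.3) $\langle q^k,z^j-x^k\rangle>0$ for all $j,k$.

(C.4) $\langle c_kg^k-c_jg^j,z^j-z^k\rangle>0$ for $j\ne k$.

**Lemma 4.2** *If a cycle scheme exists, the algorithm cycles on $C$ for all admissible $\beta$ and $\sigma$. For each $\beta$ and all sufficiently small $\sigma$, the map $F$ can be taken strongly monotone.*

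*Proof.* Prescribe the values $T(x^k)=-\beta q^k$ and $T(z^k)=-\eta c_kg^k$. For small $\eta>0$, conditions (C.2)–(C.4) give $\langle T(v)-T(v'),v-v'\rangle>0$ for any two of these $2N$ data. In particular, the points are distinct. Hence, for small $s>0$, the map $v\mapsto v-sT(v)$ has Lipschitz constant less than one on this finite set.

Kirszbraun's theorem [11] states that a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. (Its use for monotone maps goes back to Minty [12].) Take such an extension and mollify it. Restore the $2N$ prescribed values by adding multiples of fixed smooth bump functions. If the mollification is fine enough, the result is a $C^\infty$ map $K$ with Lipschitz constant less than one. Then $T=(\mathrm{Id}-K)/s$ interpolates the data, and it is smooth, Lipschitz and strongly monotone.

Let $F=\chi T$, where $\chi\ge1$ is smooth and equals one at each $x^k$ and outside a compact set. Since $F(x^k)+\beta q^k=0$, Step 1 at $x^k$ produces $y^k$. The trial $t=1$ fails. For $t=\gamma$, condition (C.1) gives

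$$f(z^k,y^k)=-\chi(z^k)\,\eta c_k\,\frac{1-\gamma}{\gamma\rho}\,R(x^{k+1},x^k)<0 .$$

So (2.3) holds if $\chi(z^k)$ is large. It holds with $\chi\equiv1$ if $\sigma$ is small. Then $w^k=F(z^k)$, and (3.3) is satisfied. By Lemma 3.1, Step 2 returns $x^{k+1}$. No $x^k$ is a solution, because $f(x^k,z^k)<0$ by (C.3). ∎

For later use we allow a general quadratic term in the next two lemmas. For a symmetric positive definite matrix $Q$, let $D_Q$ be $D$ with $\|y-x\|^2$ replaced by $\langle Q(y-x),y-x\rangle$. Define $g$, $R$, $\Phi$ and cycle schemes from $D_Q$ and $G=Q+\mu A^TA$. Identity (3.5) then holds with $\langle Qd,d\rangle$ in place of $\|d\|^2$.

**Lemma 4.3** *Suppose that*

$$\Phi(x',x,u)>R(x',x)/\rho\quad\text{for some } x,x'\in\operatorname{int}C,\ u\in C. \tag{4.1}$$

*Then there are $N\ge3$, points $x^k\in\operatorname{int}C\cap\operatorname{conv}\{u,x,x'\}$ with $x^{k+1}\ne x^k$ ($k\in\mathbb Z/N\mathbb Z$), and weights $\omega_k>0$ of sum one, such that*

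$$\sum_ks_k>0,\qquad\text{where}\quad s_k=-\langle g^k,x^k-\bar u\rangle-R_k/\rho,\quad \bar u=\sum_k\omega_kx^k .$$

*Proof.* Clearly $x\ne x'$. Moving $u$ slightly towards $(x+x')/2$, we may assume that $u$ is interior and differs from $x$ and $x'$. Go from $x^0=u$ to $x$ in $M$ equal steps, then to $x'$ in one step, and back to $u$ in $M$ equal steps. The squared norms in $\Phi$ cancel around this closed path, so

$$\sum_k\big(-\langle g^k,x^k-u\rangle-R_k/\rho\big)=\sum_k\big(\Phi(x^{k+1},x^k,u)-R_k/\rho\big).$$

On compact subsets of $\operatorname{int}C$ we have $g=Gd+O(\|d\|^2)$. Since $\Phi=\langle Gd-g,x-u\rangle+\frac12\|d\|_G^2$, each of the $2M$ short steps contributes $O(M^{-2})$ to the right side. By (4.1), the sum is positive for large $M$. It remains positive with $\bar u$ in place of $u$ if $\omega_0$ is close enough to one. ∎

This closed path need not be an orbit of the algorithm. The next lemma turns it into one. It uses unconstrained directions, in which the iterates move very little while the trial points lie far away.

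**Lemma 4.4** *Suppose that (4.1) holds for three points in a translate of a subspace $E$ of dimension $m$. Suppose also that $\ker A$ contains a subspace $W$ of dimension $m+3$ which is $Q$-orthogonal to $E$. Then a cycle scheme exists.*

*Proof.* Take the data of Lemma 4.3, and put

$$c_k=1/\omega_k,\qquad \tau=\sum_ks_k\Big/\sum_kc_k>0.$$

Fix a linear isomorphism $U:E\to\mathbb R^m$. Define $\hat g^k\in\mathbb R^m$ by $\langle\hat g^k,Uv\rangle=\langle g^k,v\rangle$ for $v\in E$.

Let $V_k\in\mathbb R^2$ be the vertices of a regular $N$-gon with unit sides, in counterclockwise order. Put $v_k=V_{k+1}-V_k$, and let $J$ be the rotation by $\pi/2$. Then $\langle Jv_k,V_j-V_k\rangle>0$ for $j\notin\{k,k+1\}$. For $L,H>0$ define the following vectors of $\mathbb R^m\times\mathbb R^2\times\mathbb R$:

$$\pi_k=\Big(\omega_kU(x^k-\bar u),\ v_k,\ \frac{\tau c_k-s_k}{H}\Big),\qquad \zeta_k=\Big(-c_k\hat g^k,\ c_k(LJv_k-\tau v_k),\ H\Big).$$

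The $\pi_k$ sum to zero, so there is a periodic sequence $\Pi_k$ with $\Pi_{k+1}-\Pi_k=\pi_k$. By the definition of $s_k$,

$$\langle\pi_k,\zeta_k\rangle=-\langle g^k,x^k-\bar u\rangle-s_k=R_k/\rho>0. \tag{4.2}$$

The number $\langle\zeta_k,\Pi_j-\Pi_k\rangle$ equals $Lc_k\langle Jv_k,V_j-V_k\rangle$ plus a term independent of $L$ and $H$. For $j=k+1$ it is positive by (4.2). Choosing first $L$ and then $H$ large, we obtain

$$\langle\zeta_k,\Pi_j-\Pi_k\rangle>0\quad(j\ne k),\qquad \langle\zeta_k,\zeta_j\rangle>0\quad(\text{all } j,k). \tag{4.3}$$

Next, put $M_{kj}=\langle g^k,x^j-x^k\rangle+\langle\pi_k,\zeta_j-\zeta_k\rangle$. Substitution gives

$$c_kM_{kj}=c_k\langle g^k,x^j-\bar u\rangle-c_j\langle g^j,x^k-\bar u\rangle+\big\langle c_kv_k,(LJ-\tau I)(c_jv_j-c_kv_k)\big\rangle .$$

When we add the same expression with $j$ and $k$ exchanged, the first two terms and the terms containing $J$ cancel. Hence

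$$c_kM_{kj}+c_jM_{jk}=\tau\|c_kv_k-c_jv_j\|^2>0\quad(j\ne k). \tag{4.4}$$

Identify $\mathbb R^{m+3}$ isometrically with $W$, equipped with the inner product given by $Q$. For $\varepsilon>0$ set

$$X^k=x^k+\varepsilon\Pi_k,\qquad \theta_k=\frac{R(X^{k+1},X^k)}{R_k},\qquad Y^k=X^k+\frac{\theta_k\zeta_k}{\gamma\varepsilon},\qquad Z^k=X^k+\frac{\theta_k\zeta_k}{\varepsilon}.$$

These points are interior because $W\subset\ker A$. Also $\theta_k>0$, and $\theta_k\to1$ as $\varepsilon\to0$. We have

$$\nabla_1D_Q(X^{k+1},X^k)=g^k+\varepsilon Q\pi_k,\qquad \nabla_1D_Q(Y^k,X^k)=\frac{\theta_k}{\gamma\varepsilon}\,Q\zeta_k .$$

Each $g^k$ is orthogonal to $W$, and $QW$ is orthogonal to $E$.

We check the conditions for $(X^k,Y^k,c_k)$. Condition (C.1) follows from (4.2) and the definition of $\theta_k$. The left sides of (C.2) and (C.3) are, respectively,

$$\frac{\theta_k}{\gamma}\langle\zeta_k,\Pi_j-\Pi_k\rangle\qquad\text{and}\qquad\frac{\theta_k}{\gamma}\Big(\langle\zeta_k,\Pi_j-\Pi_k\rangle+\frac{\theta_j}{\varepsilon^2}\langle\zeta_k,\zeta_j\rangle\Big),$$

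with the products taken in $\mathbb R^{m+3}$. They are positive by (4.3). The left side of (C.4) tends to that of (4.4) as $\varepsilon\to0$, so it is positive for small $\varepsilon$. ∎

**Theorem 4.5** *Let $\beta,\gamma,\sigma$ be any admissible parameters. If $\rho\kappa<1$, Algorithm 2.3 is convergent on $C\times\mathbb R^j$ for every $j\ge0$. If $\rho\kappa>1$, it cycles on $C\times\mathbb R^5$.*

*Proof.* Unconstrained variables do not change $\kappa$, so the first claim follows from Theorem 3.5(a). If $\rho\kappa>1$ and $\kappa>\frac12$, then (4.1) holds in $C\times\{0\}$. Three points lie in an affine subspace of dimension at most two. So Lemmas 4.4 and 4.2 apply, with $Q=I$ and $W\subset\{0\}\times\mathbb R^5$.

If $\rho\kappa>1$ and $\kappa=\frac12$, then $\rho>2$. Take $u=x$, and let $x'$ differ from $x$ in the first new variable only. Then $\Phi=R/2>R/\rho$. Apply the same lemmas, with $W$ spanned by the other four new variables. ∎

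## 5 Applications

For independent constraints, the threshold of the unrelaxed projection has a closed form.

**Theorem 5.1** *Let the rows of $A$ be linearly independent, and let $n\ge p+5$. Use rule (P) with $\rho=1$. If $I-\mu AA^T$ is copositive, the algorithm is convergent on $C$. Otherwise it cycles on $C$.*

*Proof.* The first claim is Theorem 3.5(b). For the second, take $v\ge0$ with $\mu\|A^Tv\|^2>\|v\|^2$. Put $d=-A^Tv$ and $\delta=-Ad$. Then

$$0<\|d\|^2=\langle v,\delta\rangle\le\|v\|\,\|\delta_+\|<\sqrt\mu\,\|d\|\,\|\delta_+\|,$$

so $\mu\|\delta_+\|^2>\|d\|^2$.

By independence, for each $t>0$ there are $u,x$ in the range of $A^T$ with $l(u)=0$ and

$$l_i(x)=t\ \text{ if }\delta_i>0,\qquad l_i(x)=1/t\ \text{ if }\delta_i\le0.$$

For small $t$, the point $x'=x+d$ is interior. As $t\to0$, expression (3.7) tends to $\frac12\delta_i^2$ in the first case. It tends to zero in the second, because $h(1+s)=O(s^3)$. By (3.5),

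$$\Phi-R\to\tfrac12\big(\mu\|\delta_+\|^2-\|d\|^2\big)>0 .$$

The space $\ker A$ is orthogonal to the range of $A^T$ and has dimension at least five. Lemmas 4.4 and 4.2 complete the proof. ∎

**Corollary 5.2** *Fix rule (P), $\rho=1$ and $\mu=\frac12$. It is co-NP-hard to decide whether the algorithm is convergent on a polyhedron given by rational data $(A,b)$.*

*Proof.* Testing copositivity of a rational symmetric matrix $M$ is co-NP-complete [13]. Choose a rational $\varepsilon>0$ of polynomial size such that $P=2(I-\varepsilon M)$ is strictly diagonally dominant with positive diagonal. Then $P$ is a nonnegative rational combination of matrices $vv^T$, where $v$ is a coordinate vector or the sum or difference of two coordinate vectors.

Each coefficient $r/s=rs/s^2$ is a sum of polynomially many rational squares, as the binary expansion of $rs$ shows. We thus obtain, in polynomial time, a rational $A$ with $AA^T=P$. Its rows are independent because $P$ is nonsingular. Append five zero columns and take $b=0$. Since $I-\frac12AA^T=\varepsilon M$, Theorem 5.1 gives the reduction. ∎

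Directions along a facet can take the place of unconstrained variables. This gives cycles on pointed and bounded polyhedra.

**Theorem 5.3** *Let $n\ge5$.*

*(a) Under rule (P) with $\rho>1$, the algorithm cycles on $C$, for every $A$, $b$ and $\mu>0$ under consideration.*

*(b) Let $C=\mathbb R^n_+$, with $A=-I$. The algorithm is convergent on $C$ if*

$$\rho\le\min\Big\{1,\frac2{1+\mu}\Big\}\ \text{ under (P)},\qquad \rho\le\frac2{1+\mu}\ \text{ under (E)}.$$

*For every other $\rho$ it cycles on $C$.*

*(c) Let $C$ be given by $-x_i\le0$ and $\sum_ix_i\le1$. Under rule (P) with $\rho=1$, the algorithm is convergent on $C$ if $\mu\le1/n$, and it cycles on $C$ if $\mu>1/(n-1)$.*

*Proof.* Let $\bar x$ lie in the relative interior of a facet, and let $\mathcal I$ be the set of constraints active at $\bar x$. Their rows are positive multiples of one of them, which we call $a$. Put

$$C_0=\{X\mid\langle a_i,X\rangle\le0,\ i\in\mathcal I\},\qquad Q=I+\mu\sum_{j\notin\mathcal I}a_ja_j^T ,$$

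and let $D_Q$ be the corresponding function on $C_0$. By (2.2),

$$s^{-1}\nabla_1D(\bar x+sX',\bar x+sX)\to\nabla_1D_Q(X',X)\qquad(s\downarrow0),$$

locally uniformly for $X,X'\in\operatorname{int}C_0$.

Consequently, a cycle scheme $(X^k,Y^k,c_k)$ for $D_Q$ yields one for $D$ on $C$. Take $x^k=\bar x+sX^k$ and $y^k=x^k+s\theta_k(Y^k-X^k)$, with $\theta_k$ determined by (C.1). Then $\theta_k\to1$, the points are interior for small $s$, and the strict inequalities (C.2)–(C.4) persist.

Let $d=-Q^{-1}a$ and $\alpha=\langle a,Q^{-1}a\rangle$. The point $d$ lies in $\operatorname{int}C_0$. It is $Q$-orthogonal to $a^\perp$, which has dimension at least four. By Lemma 4.4 with $m=1$ and Lemma 4.2, it suffices to verify (4.1) for $D_Q$ on the ray through $d$.

(a) Take $u=0$, $X=d$ and $X'=td$, and let $t\downarrow0$. As in Lemma 3.3, $R\to\infty$ while $\Phi-R$ stays bounded. Hence (4.1) holds for every $\rho>1$ once $t$ is small.

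For (b) and (c), only one constraint is active. Take $u=0$, $X=td$ and $X'=d$. As $t\downarrow0$,

$$g\to Qd=-a,\qquad \Phi\to\tfrac12\alpha(1+\mu\alpha),\qquad R\to\begin{cases}\alpha&\text{under (P)},\\ \|a\|^2&\text{under (E)}.\end{cases}$$

(b) Here $\alpha=\|a\|^2=1$, so both rules cycle when $\rho(1+\mu)>2$. The remaining claims follow from (a) and Theorem 3.5(b).

(c) On the facet $\sum_ix_i=1$ we have $Q=(1+\mu)I$ and $\alpha=n/(1+\mu)$. The condition $\mu\alpha>1$ is equivalent to $\mu>1/(n-1)$. For $v\ge0$,

$$\|A^Tv\|^2=\sum_{i\le n}(v_{n+1}-v_i)^2\le n\|v\|^2 .$$

So Theorem 3.5(b) applies when $\mu\le1/n$. ∎

Finally, consider the strategy set used for the Nash–Cournot model in [8],

$$\Big\{x\in\mathbb R^7\ \Big|\ 1\le x_i\le5,\ \ 13\le\sum_ix_i\le25\Big\}.$$

Its constraints come in opposite pairs. By Theorems 3.5(c) and 5.3(a), rule (P) is convergent on this set exactly when $\rho\le1$, for every $\mu>0$. Experiments on that set therefore cannot reveal the restrictions on $\mu$ that arise on the orthant and the simplex.
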